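# Stability Analysis of Quantum Systems: Short Proofs of a Corrected Lyapunov Criterion and an Invariance Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we revisit the Lyapunov criterion of Emzir, Woolley and Petersen for uniformly continuous quantum dynamical semigroups. We give short proofs of its Lyapunov and exponential stability assertions in every dimension, the latter with an explicit constant and the optimal rate. Its asymptotic stability assertion is false in infinite dimensions, as two examples show. We prove that, under the stated hypothesis, a trajectory approaches the invariant density operators exactly when it has a weak limit point, which is automatic in finite dimensions. We also give a short proof of the accompanying invariance principle on weakly compact invariant sets, and obtain convergence in trace norm.

## 1 Introduction

Lyapunov's method decides stability from the sign of a derivative, without solving the equations of motion. The invariance principle extends it to derivatives that may vanish away from equilibrium (La Salle, 1960; Khalil, 2002). In quantum control, these methods are used to show that dissipation prepares a desired state or subspace. The natural Lyapunov functions are then expectations of observables.

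For finite-dimensional systems the theory is well developed. Ticozzi and Viola (2009) used the population outside a subspace as a Lyapunov function, and Pan et al. (2016) studied convergence to ground states. Benoist et al. (2017) proved that a subspace is globally asymptotically stable if and only if it admits a strict linear Lyapunov function. They obtained rates from Perron–Frobenius theory.

In infinite dimensions, probability can escape to infinity. Escape can be excluded by a coercive observable (Fagnola and Rebolledo, 2001; Pan et al., 2014), and it is described by the theories of transience (Fagnola and Rebolledo, 2003) and absorption (Carbone and Girotti, 2021). Mousset and Amini (2025) proved exponential absorption when the positive recurrent subspace is attractive and has finite codimension.

Emzir et al. (2020), cited below as EWP, stated a criterion with a bounded Lyapunov operator and no restriction on the dimension; see also Emzir et al. (2017). Their Theorem 10 has three assertions, on Lyapunov, asymptotic and exponential stability. Its proof uses three lemmas and a corollary on ground states, a construction of nested sublevel sets, and quantum stochastic calculus. All our references to EWP are to the arXiv version of August 2020; we have not examined the journal version.

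Our proof rests on one observation. Under the strict Lyapunov inequality, there is a projection $Q$ such that the distance from $\rho$ to the invariant density operators lies between $\|Q\rho\|_1$ and $3\|Q\rho\|_1$. Since $Q\rho$ is linear in $\rho$, a decay estimate that is uniform over initial states becomes an estimate proportional to the initial distance. The only tools are the decomposition of an operator into positive and negative parts and the inequalities of Cauchy–Schwarz and Grönwall. The outcome for the three assertions is as follows.

1. Lyapunov stability holds without any Lyapunov operator.
2. The asymptotic stability assertion **is false as stated**, so it cannot be proved at its printed strength. We prove its conclusion for every trajectory that has a weak limit point, and show that it fails for every other trajectory. EWP assert that such limit points always exist, but this is guaranteed only in finite dimensions.
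3. The exponential stability assertion holds as stated. We obtain the linear dependence on the initial distance that the definition requires, which the final estimate in EWP does not by itself provide.

We also reprove the other two theorems of EWP: the equivalence of local and global asymptotic stability, and the invariance principle. No result of EWP is used.

### 1.1 Notation

For a Hilbert space $\mathscr H$, we write $\mathfrak B(\mathscr H)$, $\mathfrak I_1(\mathscr H)$ and $\mathfrak S(\mathscr H)$ for the bounded, trace-class and density operators. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The identity is $\mathbb 1$, and projections are orthogonal. The weak topology on $\mathfrak I_1(\mathscr H)$ is generated by the functionals $X\mapsto\operatorname{tr}(AX)$ with $A\in\mathfrak B(\mathscr H)$.

## 2 Quantum Dynamical Semigroups

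As in EWP, $\mathcal T_t=e^{t\mathcal L}$ is a uniformly continuous semigroup of normal, unital, completely positive maps on $\mathfrak B(\mathscr H)$. Its predual $\mathcal S_t=e^{t\mathcal L_*}$ has a bounded generator and maps $\mathfrak S(\mathscr H)$ into itself for $t\ge0$. Writing $\rho_t=\mathcal S_t(\rho)$, we have

$$
\frac{d}{dt}\operatorname{tr}(A\rho_t)=\operatorname{tr}(\mathcal L(A)\rho_t),\qquad \mathcal L(\mathbb 1)=0. \tag{1}
$$

A density operator is *invariant* if $\rho_t=\rho$ for all $t\geq 0$. Throughout, $\mathscr C_*\subsetneq\mathfrak S(\mathscr H)$ is a non-empty set of invariant density operators, and

$$
d(\rho,\mathscr C)=\inf_{\sigma\in\mathscr C}\|\rho-\sigma\|_1,\qquad d(\rho)=d(\rho,\mathscr C_*).
$$

A density operator $\sigma$ is a *positive limit* of a trajectory if $\rho_{t_n}\to\sigma$ weakly for some sequence $t_n\to\infty$. This is what we mean by a weak limit point.

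**Definition 1** (EWP, Definition 5). The set $\mathscr C_*$ is

1. *Lyapunov stable* if each $\varepsilon>0$ admits $\delta>0$ such that $d(\rho)<\delta$ gives $d(\rho_t)<\varepsilon$ for all $t\ge0$;
2. *globally asymptotically stable* if it is Lyapunov stable and $d(\rho_t)\to0$ for every $\rho$;
3. *globally exponentially stable* if there are $\alpha,\beta>0$ with $d(\rho_t)\le\beta e^{-\alpha t}d(\rho)$ for every $\rho$ and $t\ge0$.

The local versions of the last two properties concern only those $\rho$ with $d(\rho)<\delta$, for some $\delta>0$.

We need two standard estimates. The first is the usual proof of trace-norm contractivity. The second is a form of the gentle measurement inequality (Winter, 1999).

**Lemma 2.**

(a) *Let $\Phi$ be a linear map on $\mathfrak I_1(\mathscr H)$ with $\|\Phi(\omega)\|_1\le c$ for all $\omega\in\mathfrak S(\mathscr H)$. Then $\|\Phi(X)\|_1\le c\|X\|_1$ for all self-adjoint $X$.*

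(b) *If $P$ is a projection, $Q=\mathbb 1-P$ and $\rho\in\mathfrak S(\mathscr H)$, then*

$$
\|\rho-P\rho P\|_1\le2\|Q\rho\|_1,\qquad \|Q\rho\|_1\le\sqrt{\operatorname{tr}(Q\rho)}.
$$

**Proof.** For (a), the positive and negative parts give $X=a\omega-b\omega'$, with density operators $\omega,\omega'$ and $a,b\ge0$ satisfying $a+b=\|X\|_1$. Apply the triangle inequality. For (b), use $\rho-P\rho P=Q\rho+P(Q\rho)^\dagger$ and $\|Q\rho\|_1\le\|Q\rho^{1/2}\|_2\|\rho^{1/2}\|_2$. ∎

## 3 Stability of Quantum Systems I: The Lyapunov Criterion

Let $V\in\mathfrak B(\mathscr H)$ be self-adjoint. We say that $V$ has *strictly increasing spectrum* if $V=\sum_ip_iP_i$ with $p_0<p_1<\cdots$. Here the sum is finite or infinite, and the $P_i$ are non-zero projections of arbitrary rank with sum $\mathbb 1$. Consider the following conditions, each imposed for all $\rho\in\mathfrak S(\mathscr H)\setminus\mathscr C_*$:

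$$
\inf_{\sigma\in\mathscr C_*}\operatorname{tr}(V(\rho-\sigma))>0, \tag{H0}
$$

$$
\operatorname{tr}(\mathcal L(V)\rho)\le0, \tag{H1}
$$

$$
\operatorname{tr}(\mathcal L(V)\rho)<0, \tag{H2}
$$

$$
\operatorname{tr}(\mathcal L(V)\rho)\le-\gamma\operatorname{tr}(V\rho)+\zeta<0, \tag{H3}
$$

where $\gamma>0$ and $\zeta\in\mathbb R$ are constants.

Theorem 10 of EWP assumes (H0) and strictly increasing spectrum. It asserts that (H1), (H2) and (H3) imply Lyapunov, global asymptotic and global exponential stability, respectively. Our main theorem proves the first and third implications and corrects the second. It does not need (H0).

**Theorem 3.** *In the setting of Section 2, let $V\in\mathfrak B(\mathscr H)$ be self-adjoint.*

1. *The distance $d(\rho_t)$ is non-increasing, so $\mathscr C_*$ is Lyapunov stable. If $d(\rho_t)\to0$, then $\rho_t$ converges in trace norm.*
2. *Assume (H2). Then $d(\rho_t)\to0$ if and only if the trajectory has a positive limit. Hence $\mathscr C_*$ is globally asymptotically stable if and only if every trajectory has a positive limit, as is the case when $\dim\mathscr H<\infty$.*
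3. *Assume (H3) and that $V$ has strictly increasing spectrum. Then $\mathscr C_*$ is globally exponentially stable, and*

$$
d(\rho_t)\le3\sqrt{\frac{\|V-p_0\mathbb 1\|_\infty}{p_1-p_0}}\;e^{-\gamma t/2}\,d(\rho). \tag{2}
$$

**Proof.** *Part 1.* For $\sigma\in\mathscr C_*$ and $s\ge t$, Lemma 2(a) with $\Phi=\mathcal S_{s-t}$ gives $\|\rho_s-\sigma\|_1\le\|\rho_t-\sigma\|_1$. Thus $d(\rho_s)\le d(\rho_t)$ and $\|\rho_s-\rho_t\|_1\le2d(\rho_t)$. In particular, the trajectory is Cauchy if $d(\rho_t)\to0$.

*The distance estimate.* From now on assume (H2), which also follows from (H3). Put $D=-\mathcal L(V)$. The number $\operatorname{tr}(D\rho)$ is zero on $\mathscr C_*$ by (1), and positive elsewhere. Hence $D\ge0$. Let $P$ project onto $\ker D$ and put $Q=\mathbb 1-P$. Since $\operatorname{tr}(D\rho)=\|D^{1/2}\rho^{1/2}\|_2^2$,

$$
\mathscr C_*=\{\rho:\operatorname{tr}(D\rho)=0\}=\{\rho:Q\rho=0\}. \tag{3}
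$$

For any $\rho$ and any $\sigma\in\mathscr C_*$, the density operator $P\rho P+\operatorname{tr}(Q\rho)\sigma$ therefore belongs to $\mathscr C_*$. Comparing $\rho$ with it and using Lemma 2(b), we get

$$
d(\rho)\le3\|Q\rho\|_1\le3\sqrt{\operatorname{tr}(Q\rho)}. \tag{4}
$$

Moreover, $Q\rho_t=Q\mathcal S_t(\rho-\sigma)$. Apply Lemma 2(a) to $X\mapsto Q\mathcal S_t(X)$ and take the infimum over $\sigma$. With (4), this gives

$$
d(\rho_t)\le3\,d(\rho)\sup_{\omega\in\mathfrak S(\mathscr H)}\|Q\omega_t\|_1. \tag{5}
$$

*Part 2.* If $d(\rho_t)\to0$, Part 1 provides a positive limit. Conversely, suppose $\rho_{t_n}\to\sigma$ weakly with $t_n\to\infty$. We use La Salle's argument. The bounded non-increasing function $\operatorname{tr}(V\rho_t)$ has a limit $v$, so for every $s\ge0$,

$$
\operatorname{tr}(\mathcal T_s(V)\sigma)=\lim_n\operatorname{tr}(V\rho_{t_n+s})=v.
$$

Differentiating at $s=0$ gives $\operatorname{tr}(D\sigma)=0$. By (3), $\operatorname{tr}(Q\rho_{t_n})\to\operatorname{tr}(Q\sigma)=0$. Now (4) and the monotonicity of $d(\rho_t)$ give $d(\rho_t)\to0$. In finite dimensions, positive limits exist because $\mathfrak S(\mathscr H)$ is compact.

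*Part 3.* Put $W=V-(\zeta/\gamma)\mathbb 1$. Condition (H3) says that $\operatorname{tr}(D\rho)\ge\gamma\operatorname{tr}(W\rho)>0$ outside $\mathscr C_*$. The complement of $\mathscr C_*$ is dense, since by (3) a mixture that gives positive weight to a state outside $\mathscr C_*$ is again outside $\mathscr C_*$. Thus $D\ge\gamma W\ge0$, and $\operatorname{tr}(W\rho)$ vanishes exactly on $\mathscr C_*$.

Consequently $\ker W$ is the range of $P$, which is neither $\{0\}$ nor $\mathscr H$. It follows that $W=V-p_0\mathbb 1\ge(p_1-p_0)Q$. Since $\mathcal L(W)=-D\le-\gamma W$, Lemma 2(b), (1) and Grönwall's inequality give

$$
(p_1-p_0)\|Q\omega_t\|_1^2\le\operatorname{tr}(W\omega_t)\le\|W\|_\infty e^{-\gamma t}
$$

for every $\omega\in\mathfrak S(\mathscr H)$. Substituting in (5) proves (2). ∎

The next corollary gives two checkable conditions for convergence under (H2), and records what (H2) gives without them. The coercivity argument in (b) is that of Fagnola and Rebolledo (2001) and Pan et al. (2014). Part (c) is a transience statement of the kind studied by Fagnola and Rebolledo (2003).

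**Corollary 4.** *Assume (H2), and let $Q$ be as above.*

(a) *If $0$ is isolated in the spectrum of $\mathcal L(V)$, then $\mathscr C_*$ is globally exponentially stable. This applies if $\dim\mathscr H<\infty$, or if $-\mathcal L(V)$ has strictly increasing spectrum.*

(b) *Let $N\ge0$ be a self-adjoint operator, possibly unbounded, whose spectral projections for bounded intervals have finite rank. If $\liminf_{t\to\infty}\operatorname{tr}(N\rho_t)<\infty$, then $d(\rho_t)\to0$.*

(c) *For every $\rho$ and every $\psi$ in the range of $Q$, we have $\langle\psi|\rho_t|\psi\rangle\to0$.*

**Proof.** By (1), $\int_0^\infty\operatorname{tr}(D\omega_s)\,ds\le2\|V\|_\infty$ for every density operator $\omega$.

(a) Here $D\ge cQ$ for some $c>0$. By (3), $\|Q\omega_t\|_1\le d(\omega_t)$. Monotonicity and (4) then give

$$
t\|Q\omega_t\|_1^2\le\int_0^td(\omega_s)^2\,ds\le18\|V\|_\infty/c.
$$

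By (5), there is $T>0$ with $d(\rho_T)\le d(\rho)/2$ for all $\rho$. Iteration and monotonicity give $d(\rho_t)\le2^{1-t/T}d(\rho)$.

(b) Choose $t_n\to\infty$ and $c<\infty$ with $\operatorname{tr}(N\rho_{t_n})\le c$. Let $F$ be the spectral projection of $N$ for $[0,R]$. Lemma 2(b) gives $\|\rho_{t_n}-F\rho_{t_n}F\|_1\le2\sqrt{c/R}$. As $F$ has finite rank and $R$ is arbitrary, the sequence is totally bounded. The trajectory therefore has a positive limit, and Theorem 3 applies.

(c) The function $f(t)=\operatorname{tr}(D\rho_t)$ is non-negative, integrable and, by (1), Lipschitz. Hence it tends to zero. For $\psi=D^{1/2}\phi$ we have $\langle\psi|\rho_t|\psi\rangle\le\|\phi\|^2f(t)$. Such vectors are dense in the range of $Q$, and $\|\rho_t\|_\infty\le1$. ∎

Part 1 of Theorem 3 also yields Theorem 11 of EWP.

**Theorem 5.** *Let $\mathscr C_*$ be the set of all invariant density operators. Then local and global asymptotic stability of $\mathscr C_*$ are equivalent.*

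**Proof.** Assume local asymptotic stability, and fix $\rho\in\mathfrak S(\mathscr H)$ and $\sigma\in\mathscr C_*$. For small $\lambda>0$, the trajectory $\lambda\rho_t+(1-\lambda)\sigma$ starts close to $\mathscr C_*$, so it converges in trace norm by Theorem 3(1). Hence $\rho_t$ converges. Its limit is invariant because each $\mathcal S_s$ is continuous, so $d(\rho_t)\to0$. The converse is immediate. ∎

## 4 Stability of Quantum Systems II: The Invariance Principle

The invariance principle of EWP assumes compactness explicitly, so it is unaffected by escape to infinity. It follows from the classical argument, because the weak and trace-norm topologies agree on density operators (Lemma 8 in the Appendix).

**Definition 6.** A set $\mathscr C\subseteq\mathfrak S(\mathscr H)$ is *invariant* if $\mathcal S_t(\mathscr C)\subseteq\mathscr C$ for $t\ge0$. It is *two-side invariant* if it contains every trajectory $\{\rho_t:t\ge0\}$ that meets it.

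Unions of two-side invariant sets are two-side invariant, so every set of density operators contains a largest one.

**Theorem 7.** *Let $\mathscr C\subseteq\mathfrak S(\mathscr H)$ be weakly compact and invariant. Let $V\in\mathfrak B(\mathscr H)$ be self-adjoint, with $\operatorname{tr}(\mathcal L(V)\rho)\le0$ on $\mathscr C$. Let $\mathscr M$ be the largest two-side invariant subset of*

$$
\mathscr E=\{\rho\in\mathscr C:\operatorname{tr}(\mathcal L(V)\rho)=0\}.
$$

*Then $d(\rho_t,\mathscr M)\to0$ for every $\rho\in\mathscr C$. In particular, the weak convergence asserted in EWP holds: $\inf_{\sigma\in\mathscr M}|\operatorname{tr}(A(\rho_t-\sigma))|\to0$ for all $A\in\mathfrak B(\mathscr H)$.*

**Proof.** By Lemma 8, $\mathscr C$ is compact in trace norm. The set $\Omega\subseteq\mathscr C$ of positive limits of $\rho_t$ is therefore non-empty, and $d(\rho_t,\Omega)\to0$.

For every real $s$, the bounded map $e^{s\mathcal L_*}$ sends $\rho_t$ to $\rho_{t+s}$ once $t\ge|s|$. Hence it maps $\Omega$ into $\Omega$. Since $s$ may have either sign, $\Omega$ is two-side invariant.

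Finally, $\operatorname{tr}(V\rho_t)$ decreases to a limit $v$, so $\operatorname{tr}(V\sigma_s)=v$ for all $\sigma\in\Omega$ and $s\ge0$. Differentiating at $s=0$ gives $\Omega\subseteq\mathscr E$. Thus $\Omega\subseteq\mathscr M$. ∎

## 5 Examples

Each example has zero Hamiltonian and at most two bounded coupling operators, so that

$$
\mathcal L(A)=\sum_k\Big(\mathbb L_k^\dagger A\mathbb L_k-\tfrac12\mathbb L_k^\dagger\mathbb L_kA-\tfrac12A\mathbb L_k^\dagger\mathbb L_k\Big)
$$

generates a semigroup as in Section 2. The first two examples satisfy every hypothesis of Theorem 10(2) of EWP and violate its conclusion.

### 5.1 A Biased Walk with a Unique Invariant State

This example embeds the classical gambler's ruin chain. On the space with orthonormal basis $|0\rangle,|1\rangle,\dots$, let

$$
\mathbb L_1=\sqrt2\sum_{n\ge1}|n+1\rangle\langle n|,\qquad \mathbb L_2=\sum_{n\ge1}|n-1\rangle\langle n|.
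$$

If $A$ is diagonal with entries $f_n$, then $\mathcal L(A)$ is diagonal, with entry $0$ at $n=0$ and entries $2f_{n+1}+f_{n-1}-3f_n$ at $n\ge1$. For $0<r<1$, put $A_r=\sum_{n\ge0}(1-r^n)|n\rangle\langle n|$. Then

$$
\mathcal L(A_r)=-(1-r)(1-2r)\sum_{n\ge1}r^{n-1}|n\rangle\langle n|.
$$

Take $V=A_{1/4}$, which is bounded and has simple, strictly increasing eigenvalues. The state $|0\rangle\langle0|$ is invariant and gives $V$ expectation zero. Every other density operator has $\operatorname{tr}(V\rho)>0$ and $\operatorname{tr}(\mathcal L(V)\rho)<0$. Hence $|0\rangle\langle0|$ is the only invariant state, and (H0) and (H2) hold.

However, $\mathcal L(A_{1/2})=0$. For $\rho=|1\rangle\langle1|$ and all $t\geq 0$,

$$
d(\rho_t)\ge\operatorname{tr}\big(A_{1/2}(\rho_t-|0\rangle\langle0|)\big)=\tfrac12.
$$

Global asymptotic stability fails, and by Theorem 5 so does local asymptotic stability.

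The proof in EWP selects a density operator $\rho_c$ with $\operatorname{tr}(V\rho_c)=\lim_t\operatorname{tr}(V\rho_t)$, and then treats $\rho_c$ as a limit of the trajectory. That step fails here: by Theorem 3(2), this trajectory has no positive limit.

### 5.2 A Projection as Lyapunov Operator

Requiring $V$ to have finite spectrum does not restore the assertion. Take an orthonormal basis $\{e_n,g_n:n\ge1\}$ and a single coupling operator, defined by

$$
\mathbb Le_n=a_ne_{n+1}+b_ng_n,\qquad\mathbb Lg_n=0,\qquad b_n=\frac1{n+1},\quad a_n=\sqrt{1-b_n^2}.
$$

The vectors $\mathbb Le_n$ are orthonormal, and for any bounded sequence $(f_n)$,

$$
\mathcal L\Big(\sum_nf_n|e_n\rangle\langle e_n|\Big)=\sum_n(a_n^2f_{n+1}-f_n)|e_n\rangle\langle e_n|. \tag{6}
$$

The projection $V=\sum_n|e_n\rangle\langle e_n|$ has $\mathcal L(V)=-\sum_nb_n^2|e_n\rangle\langle e_n|$. The invariant states are therefore exactly those supported on the closed span of the $g_n$, and (H0) and (H2) hold.

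For $f_n=n/(n+1)$, the right side of (6) vanishes. The corresponding conserved observable has norm one, expectation zero on $\mathscr C_*$, and expectation $1/2$ in $\rho=|e_1\rangle\langle e_1|$. Again $d(\rho_t)\ge1/2$ for all $t$.

In the same system, $V'=\sum_n2^{-n}|e_n\rangle\langle e_n|$ satisfies (H0), and (H3) with $\gamma=1/2$ and $\zeta=0$. So the spectral assumption in Theorem 3(3) cannot be omitted.

### 5.3 A Damped Qubit

Let $\mathbb L=\sqrt\gamma\,|0\rangle\langle1|$ and $V=|1\rangle\langle1|$ on $\mathbb C^2$. Then $\mathcal L(V)=-\gamma V$, and (H3) holds with $\mathscr C_*=\{|0\rangle\langle0|\}$ and $\zeta=0$. Since

$$
d(\rho_t)\ge|\langle1|\rho_t|0\rangle|=e^{-\gamma t/2}|\langle1|\rho|0\rangle|,
$$

the rate $\gamma/2$ in (2) cannot be improved in general.

This example also explains the role of (5). For this system, the last estimate in the proof of EWP bounds $d(\rho_t)$ by a constant times $e^{-\gamma t/2}\sqrt{\operatorname{tr}(V\rho)}$. For $\rho=\operatorname{diag}(1-\varepsilon,\varepsilon)$, the square root is $\sqrt\varepsilon$, whereas Definition 1 requires a multiple of $d(\rho)=2\varepsilon$.

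## 6 Conclusion

For uniformly continuous semigroups, we have proved the Lyapunov and exponential stability assertions of EWP from contractivity and a comparison of $d(\rho)$ with $\|Q\rho\|_1$. Strict decrease of a bounded observable does not imply asymptotic stability in infinite dimensions. It gives convergence exactly for the trajectories that have a positive limit. On weakly compact invariant sets, the invariance principle holds in trace norm.

## Appendix

### Weak Topology

The following fact is known; its sequential form goes back to Dell'Antonio (1967).

**Lemma 8.** *The weak and trace-norm topologies coincide on $\mathfrak S(\mathscr H)$.*

**Proof.** Given $\sigma\in\mathfrak S(\mathscr H)$ and $\varepsilon>0$, choose a finite-rank projection $F$ with $\operatorname{tr}((\mathbb 1-F)\sigma)<\varepsilon^2$. The conditions

$$
\operatorname{tr}((\mathbb 1-F)\tau)<\varepsilon^2,\qquad\|F(\tau-\sigma)F\|_1<\varepsilon
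$$

define a weak neighborhood of $\sigma$ in $\mathfrak S(\mathscr H)$, since the second involves only finitely many matrix elements. On this neighborhood, Lemma 2(b) applied to $\tau$ and to $\sigma$ gives $\|\tau-\sigma\|_1<5\varepsilon$. Conversely, weakly open sets are norm open. ∎

In infinite dimensions, the rank-one projections onto an orthonormal sequence are at mutual distance $2$. By Lemma 8, $\mathfrak S(\mathscr H)$ is then not weakly compact, contrary to the corollary in the Appendix of EWP from which the existence of positive limits is deduced there.
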